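# Power Cones: The Price of a Closed-Form Conjugate Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior-point methods with asymmetric barriers were motivated by cones whose standard barriers have no closed-form Fenchel transform. In this paper we find the cost of removing this asymmetry for the power cone $\{(y,z):\ \prod_{i=1}^n y_i^{\alpha_i}\ge |z|\}$. We consider all logarithmically homogeneous self-concordant barriers that are elementary together with their conjugates. Algebraic functions and case distinctions are allowed in the formulas. We construct a self-conjugate barrier of this kind with parameter $1/\min_i\alpha_i$. We prove that no such barrier has a smaller parameter, provided that no proper partial sum of the weights is rational. This covers all three-dimensional power cones with irrational exponent. Without the requirement on the conjugate, parameter $n+1$ is always sufficient. For arbitrary weights, we determine the best parameter to within one by an arithmetic formula.

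**Keywords:** conic optimization, self-concordant barriers, power cone, conjugate barrier, lower bounds, elementary functions, o-minimality.

## 1 Introduction

**Motivation.** The classical primal-dual interior-point methods [10, 13] use a barrier $F$ for the primal cone $K$ together with its conjugate
$$F^*(s)=\max_x\,[-\langle s,x\rangle-F(x)].$$
Nesterov [12] observed that $F^*$ may be unavailable in closed form even in dimension three. He therefore developed methods in which the two cones have unrelated barriers. His first example is the power cone. For $n\ge 2$ and positive weights $\alpha_1,\dots,\alpha_n$ with unit sum, this cone and its dual are
$$
\begin{aligned}
K_\alpha&=\{(y,z)\in\mathbb R^n_+\times\mathbb R:\ |z|\le\omega(y)\}, &\omega(y)&=\prod_i y_i^{\alpha_i},\\
K^*_\alpha&=\{(v,w)\in\mathbb R^n_+\times\mathbb R:\ |w|\le\omega_*(v)\}, &\omega_*(v)&=\prod_i (v_i/\alpha_i)^{\alpha_i}.
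\end{aligned}
$$
The observation in [12] concerns one particular barrier for $n=2$. Can the asymmetry be removed by choosing a better one?

Much is known about barriers for $K_\alpha$. For $n=2$, the parameter $4$ of [11] was reduced to $3$ by Chares [2]. Zhang, Fu and Dai [19] recently showed that the optimal value is $3/(1+\alpha_{\min})$, where $\alpha_{\min}=\min_i\alpha_i$. For general $n$, Roy and Xiao [17] justified an explicit barrier with parameter $n+1$. Kapelevich, Andersen and Vielma [8] reduced the computation of its conjugate to a univariate equation, which they solved in closed form for equal weights. The canonical barrier is invariant under duality, but for $n=2$ it is described in [6] by a parametric solution of a differential equation. We are not aware of an earlier closed-form conjugate pair for general weights, nor of a lower bound specific to such pairs.

Let us fix the meaning of "closed form". The class of *elementary* functions $\mathbb R^k\to\mathbb R$, $k\ge1$, is the smallest class that is closed under composition and contains all semialgebraic functions and the four functions
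$$\exp,\qquad \ln,\qquad \arctan,\qquad \sin|_{[-1,1]},\tag{1.1}$$
extended by zero outside their domains. Thus a formula may contain arbitrary real constants, real powers, roots of polynomials of any degree, case distinctions, and trigonometric functions of bounded arguments. We call a barrier *explicit* if either the barrier itself or each coordinate of its gradient is the restriction of an elementary function. Define
$$\nu_{\rm cf}(\alpha)=\inf\{\nu:\ K_\alpha\text{ has a $\nu$-normal barrier $F$ with both $F$ and $F^*$ explicit}\}.$$
No symmetry or other structure of $F$ is assumed.

This value depends on the arithmetic of the weights. For a partition $I_1,\dots,I_r$ of $\{1,\dots,n\}$, denote
$$\beta_j=\sum_{i\in I_j}\alpha_i,\qquad \underline\alpha_j=\min_{i\in I_j}\alpha_i .$$
We call the partition *rational* if all $\beta_j$ are rational. The partition with one block is always rational. Let
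$$N(\alpha)=\min\Big\{\sum_{j=1}^r \beta_j/\underline\alpha_j:\ I_1,\dots,I_r\text{ is a rational partition}\Big\}.$$
Our main result is that, for all weights,
$$\boxed{\;N(\alpha)\ \le\ \nu_{\rm cf}(\alpha)\ \le\ \min\{N(\alpha)+1,\ 1/\alpha_{\min}\}.\;}\tag{1.2}$$
In particular, if no nonempty proper subset of the weights has a rational sum, then
$$\nu_{\rm cf}(\alpha)=1/\alpha_{\min}.\tag{1.3}$$
For $n=2$, this condition means that $\alpha_1$ is irrational.

Thus the asymmetry can always be removed. For $n=2$ and $\alpha_{\min}\ge\frac14$, this costs nothing in comparison with the barrier used in [12]. In general, however, the cost is unbounded, already in dimension three.

**Contents.** In Section 2 we construct the barriers that give the upper bounds in (1.2). The next four sections are devoted to the lower bound. In Section 3 we show that limits of elementary functions remain elementary in a weak sense. In Section 4 we move an arbitrary barrier by automorphisms of the cone and obtain an invariant limit. Its conjugation is governed by a functional equation in one variable, whose elementary solutions we describe in Section 5. In Section 6 we show that, unless a certain partition is rational, these solutions cannot be glued into a twice differentiable function with positive definite Hessian. Section 7 discusses the consequences and the scope of the results.

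**Notation.** We write $x=(y,z)$ for primal points and $s=(v,w)$ for dual points. We denote by $e$ the vector of all ones and by $e_i$ the coordinate vectors.

Let $K$ be a closed convex pointed cone with nonempty interior. A convex function $F\in C^3(\operatorname{int}K)$ is a *$\nu$-normal barrier* if it tends to infinity at the boundary, $F(\tau x)=F(x)-\nu\ln\tau$ for $\tau>0$, and
$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad \|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2}.$$
We use the following standard facts [13]:
$$\langle-\nabla F(x),x\rangle=\nu,\qquad |\langle\nabla F(x),h\rangle|\le\sqrt\nu\,\|h\|_x,\tag{1.4}$$
$$\|h\|_x<1\ \Rightarrow\ x\pm h\in\operatorname{int}K,\tag{1.5}$$
$$h\in K\ \Rightarrow\ \|h\|_x\le\langle-\nabla F(x),h\rangle.\tag{1.6}$$
The conjugate $F^*$ is a $\nu$-normal barrier for $K^*$. The maps $-\nabla F$ and $-\nabla F^*$ are mutually inverse bijections between the interiors of the cones, and
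$$F^*(-\nabla F(x))=-\nu-F(x).\tag{1.7}$$

## 2 Explicit conjugate barriers

In this section we allow $z,w\in\mathbb R^m$, with the Euclidean norm in place of the absolute value. Denote the corresponding cone by $K_{\alpha,m}$, so that $K_\alpha=K_{\alpha,1}$. Put
$$Q(x)=\omega^2(y)-\|z\|^2,\qquad Q_*(s)=\omega_*^2(v)-\|w\|^2.$$
The barriers of [2, 11, 17] add logarithms of the coordinates to $-\ln Q$. We rescale $-\ln Q$ instead. Lewis and Sendov [9] used a rescaled logarithm for hyperbolic means.

For $\nu\ge2$, denote $\gamma=\frac{\nu-2}{\sqrt{\nu-1}}$. The following criterion is due to Hildebrand (see [7]). We include a short proof.

**Lemma 1** *Let $F\in C^3(\operatorname{int}K)$ satisfy $F(\tau x)=F(x)-\nu\ln\tau$ with $\nu\ge2$. Assume that whenever $DF(x)[h]=0$, there is $\rho\ge0$ with*
$$D^2F(x)[h,h]=\nu\rho^2,\qquad |D^3F(x)[h,h,h]|\le2\nu\gamma\rho^3 .$$
*Then $F$ is convex and satisfies the self-concordance inequality.*

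**Proof:**
Every direction has the form $h+\tau x$ with $DF(x)[h]=0$, and we may assume $\tau\ge0$. By homogeneity,
$$DF(x)[x]=-\nu,\qquad D^2F(x)[x,\cdot]=-DF(x),\qquad D^3F(x)[x,\cdot,\cdot]=-2D^2F(x).$$
Hence the second derivative in our direction equals $\nu(\rho^2+\tau^2)$. The third derivative is at most $2\nu(\gamma\rho^3+3\tau\rho^2+\tau^3)$ in absolute value.

Let a random variable $Y$ equal $\tau+\rho\sqrt{\nu-1}$ with probability $1/\nu$, and $\tau-\rho/\sqrt{\nu-1}$ otherwise. Then $\mathbb EY^2=\rho^2+\tau^2$ and $\mathbb EY^3=\gamma\rho^3+3\tau\rho^2+\tau^3$. Both probabilities are at least $1/\nu$, so $Y^2\le\nu\,\mathbb EY^2$. Therefore $\nu\,\mathbb EY^3\le(\nu\,\mathbb EY^2)^{3/2}$. □

We also need a weighted form of the skewness bound of Wilkins [18]. Let all $\alpha_i\ge1/\nu$, and let $\sum\alpha_i\delta_i=0$ and $\sum\alpha_i\delta_i^2=\sigma^2$ with $\sigma\ge0$. Then
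$$\Big|\sum\alpha_i\delta_i^3\Big|\le\gamma\sigma^3.\tag{2.1}$$
Indeed, assume $\sigma>0$. The Cauchy–Schwarz inequality gives $\alpha_i^2\delta_i^2\le(1-\alpha_i)(\sigma^2-\alpha_i\delta_i^2)$, whence $|\delta_i|\le b:=\sigma\sqrt{\nu-1}$. Therefore
$$0\ \ge\ \sum\alpha_i(\delta_i-b)\Big(\delta_i+\frac{\sigma^2}{b}\Big)^2=\sum\alpha_i\delta_i^3-\gamma\sigma^3,$$
and the same argument applies to $-\delta$.

**Theorem 1** *Let $\nu=1/\alpha_{\min}$. Then*
$$F(x)=-\frac\nu2\ln Q(x)\tag{2.2}$$
*is a $\nu$-normal barrier for $K_{\alpha,m}$, and*
$$F^*(s)=-\frac\nu2\ln Q_*(s)+\nu\ln\nu-\nu.$$

**Proof:**
Homogeneity and the barrier property are clear. Scaling each $y_i$, and $z$ accordingly, changes $F$ by a constant. So it is enough to consider $y=e$, where $Q=1-\|z\|^2\in(0,1]$.

Take a direction $(h,\bar h)$ and denote
$$\mu=\sum\alpha_ih_i,\quad\delta_i=h_i-\mu,\quad\sigma^2=\sum\alpha_i\delta_i^2,\quad\kappa=\sum\alpha_i\delta_i^3.$$
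Since $1+\varepsilon h_i=(1+\varepsilon\mu)\big(1+\frac{\varepsilon\delta_i}{1+\varepsilon\mu}\big)$, we have
$$\omega^2(e+\varepsilon h)=(1+\varepsilon\mu)^2-\sigma^2\varepsilon^2+\tfrac23\kappa\varepsilon^3+O(\varepsilon^4).$$
The first derivative of $F$ vanishes exactly when $\mu=\langle z,\bar h\rangle$. In this case
$$Q(e+\varepsilon h,z+\varepsilon\bar h)=Q\cdot\Big(1-\rho^2\varepsilon^2+\frac{2\kappa}{3Q}\varepsilon^3+O(\varepsilon^4)\Big),\qquad \rho^2=\frac{\sigma^2+\|\bar h\|^2-\mu^2}{Q}\ge\frac{\sigma^2}{Q}.$$
Thus the second derivative of $F$ is $\nu\rho^2$, and the third is $-2\nu\kappa/Q$. By (2.1), $|\kappa|/Q\le\gamma\rho^3\sqrt Q\le\gamma\rho^3$. Hence Lemma 1 applies.

For $s=-\nabla F(x)$ we have
$$v_i=\frac{\nu\alpha_i\omega^2(y)}{y_iQ(x)},\qquad w=-\frac{\nu z}{Q(x)}.$$
So $\omega_*(v)=\nu\omega(y)/Q(x)$ and $Q_*(s)=\nu^2/Q(x)$. It remains to use (1.7). □

Thus (2.2) coincides with its conjugate, up to a constant and a diagonal scaling. If there is a nontrivial rational partition, we can use it to reduce the parameter.

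**Theorem 2** *Let $I_1,\dots,I_r$ be a rational partition. Then*
$$F(x)=-\ln Q(x)-\sum_{j=1}^r\sum_{i\in I_j}\Big(\frac{\alpha_i}{\underline\alpha_j}-\alpha_i\Big)\ln y_i$$
*is a normal barrier for $K_{\alpha,m}$ with $\nu=1+\sum_j\beta_j/\underline\alpha_j$, and $F^*$ is elementary.*

**Proof:**
By Theorem 1 in [17], the function $-\ln Q(x)-\sum(1-\alpha_i)\ln y_i$ is an $(n+1)$-normal barrier for $K_{\alpha,m}$. We obtain $F$ by adding terms $-c\ln y_i$ with $c\ge0$. Each addition preserves self-concordance. Indeed, $\delta=h_i/y_i$ satisfies $|\delta|\le\|h\|_x$ by (1.5), and so
$$2\|h\|_x^3+2c|\delta|^3\le2\|h\|_x(\|h\|_x^2+c\delta^2)\le2(\|h\|_x^2+c\delta^2)^{3/2}.$$

Denote $A_j=1+1/\underline\alpha_j\ge2$ and $p=2\|z\|^2/Q(x)$. For $s=-\nabla F(x)$ we have $w=-2z/Q(x)$ and $v_iy_i=\alpha_i(A_j+p)$, $i\in I_j$. Therefore
$$\frac{\|w\|^2}{\omega_*^2(v)}=\frac{p(p+2)}{\prod_j(A_j+p)^{2\beta_j}}.$$
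The right-hand side is semialgebraic in $p\ge0$. It is strictly increasing, since $\frac1p+\frac1{p+2}>\sum_j\frac{2\beta_j}{A_j+p}$. Hence $p$ is an elementary function of $s$. By (1.7), so is
$$F^*(s)=-\nu+\ln\frac2{p+2}+\sum_j\sum_{i\in I_j}\alpha_iA_j\ln\frac{\alpha_i(A_j+p)}{v_i}.\qquad\square$$

This proves the upper bounds in (1.2). In Sections 3–6 we take $m=1$.

## 3 Limits of elementary functions

We call a set or a function *definable* if it is first-order definable, with real parameters, in the structure $\mathbb R_{\rm an,exp}$. This is the real field with the exponential and all restricted analytic functions. Elementary functions are definable. So are derivatives, compositions, and pointwise limits of definable functions.

This structure is o-minimal and has analytic cell decomposition [5]. We need two consequences.

**O1.** A definable function of one variable is analytic and monotone on each piece of a finite partition of its domain into points and intervals. In a definable family of functions, the number of intervals of monotonicity is uniformly bounded.

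**O2.** A definable set is a finite union of connected real-analytic manifolds.

We call a subfield $\Bbbk\subseteq\mathbb R$ *closed* if it is real closed and stable under the functions (1.1). Every countable set lies in a countable closed field. An elementary function *has coefficients in* $\Bbbk$ if all semialgebraic functions in its formula are defined over $\Bbbk$. Such a function maps points with coordinates in $\Bbbk$ to $\Bbbk$.

To treat limits, we use the real closed field $\mathbb T\supset\mathbb R$ of logarithmic-exponential series. It has the following properties [3, 4].

- It is a subfield of the Hahn series field $\mathbb R((\mathfrak M))$, where $\mathfrak M\subset\mathbb T$ is a divisible ordered group of monomials.
- It satisfies the same first-order statements with real parameters as $\mathbb R_{\rm an,exp}$.
- Each of its elements is a sum $f_\infty+c+\varepsilon$ of a purely infinite part, a real constant, and an infinitesimal part, all in $\mathbb T$. The exponential maps the purely infinite elements, including zero, onto $\mathfrak M$.
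- Analytic functions are evaluated at $c+\varepsilon$ by their Taylor series at $c$.
- There is a positive infinite $X\in\mathfrak M$ whose iterated logarithms all lie in $\mathfrak M$.

The next statement is a routine consequence of this theory.

**Lemma 2** *Let $f$ be an elementary function of one variable with coefficients in a closed field $\Bbbk$. If $f$ has a finite limit at $+\infty$, then this limit belongs to $\Bbbk$.*

**Proof:**
Define divisible groups $\mathfrak G_j$ and fields $M_j$ by
$$\mathfrak G_0=\mathfrak M,\qquad M_j=\mathbb T\cap\Bbbk((\mathfrak G_j)),\qquad\mathfrak G_{j+1}=\{\mathfrak m\in\mathfrak G_j:\ \ln\mathfrak m\in M_j\}.$$
Let $\mathfrak G=\bigcap\mathfrak G_j$ and $M=\bigcap M_j=\mathbb T\cap\Bbbk((\mathfrak G))$. A monomial lies in $\mathfrak G$ if and only if its logarithm lies in $M$. By induction on $j$, the element $X$ and all its iterated logarithms lie in $\mathfrak G_j$. Hence $X\in M$.

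The field $M$ is the intersection of two real closed subfields of $\mathbb R((\mathfrak M))$. So it is real closed, and therefore stable under semialgebraic functions defined over $\Bbbk$. It is stable under $\exp$ and $\ln$, because
$$\exp(f_\infty+c+\varepsilon)=e^{f_\infty}e^c\sum_{i\ge0}\frac{\varepsilon^i}{i!},\qquad\ln\big(c\,\mathfrak m(1+\varepsilon)\big)=\ln c+\ln\mathfrak m-\sum_{i\ge1}\frac{(-\varepsilon)^i}{i}.$$
It is also stable under the other two functions in (1.1), since their Taylor coefficients at points of $\Bbbk$ lie in $\Bbbk$. For an infinite argument $g$ we use $\arctan g=\pm\frac\pi2-\arctan\frac1g$.

Thus $f(X)\in M$. By first-order transfer, $f(X)$ differs from the limit of $f$ by an infinitesimal. So the limit is the constant term of a series with coefficients in $\Bbbk$. □

We call a definable map *weakly elementary* if there is a countable closed field $\Bbbk_0$ with the following property: for every closed field $\Bbbk\supseteq\Bbbk_0$, points of the domain with coordinates in $\Bbbk$ are mapped to points with coordinates in $\Bbbk$. This class contains the elementary maps and is closed under composition. By Lemma 2, it contains every finite pointwise limit $\lim_{\xi\to\infty}f(\xi,x)$ with elementary $f$.

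**Lemma 3** *A weakly elementary function on an interval coincides with an elementary function on some subinterval.*

**Proof:**
Denote the function by $f$. Let $f_1,f_2,\dots$ be all univariate elementary functions with coefficients in $\Bbbk_0$. For each $\tau$, the values $f_i(\tau)$ form a closed field containing $\Bbbk_0$ and $\tau$. Hence the definable sets $\{\tau: f(\tau)=f_i(\tau)\}$ cover the interval. One of them is infinite, and by O2 it contains an interval. □

## 4 Invariant limit of a barrier

For $\eta\in\mathbb R^n$, the diagonal operator
$$g_\eta(y,z)=(e^{\eta_1}y_1,\dots,e^{\eta_n}y_n,\ e^{\langle\alpha,\eta\rangle}z)$$
is an automorphism of both $K_\alpha$ and $K^*_\alpha$. Averaging a barrier over this group need not preserve its parameter or the formula for its conjugate. We pass to a limit instead.

**Lemma 4** *Let $F$ be a $\nu$-normal barrier for $K_\alpha$ with explicit $F$ and $F^*$. Then there is a function*
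$$\bar F(y,z)=-\sum_{i=1}^na_i\ln y_i+\varphi\Big(\frac z{\omega(y)}\Big)\tag{4.1}$$
*with the following properties.*

1. *$\varphi\in C^2(-1,1)$ and $\varphi''>0$.*
2. *$a_i\ge1$ for all $i$, and $\sum a_i=\nu$.*
3. *The map $S=-\nabla\bar F$ is a homeomorphism of $\operatorname{int}K_\alpha$ onto $\operatorname{int}K_\alpha^*$. Both $S$ and $S^{-1}$ are weakly elementary.*

**Proof:**
The function $F_\eta=F\circ g_\eta$ is a $\nu$-normal barrier with conjugate $F^*\circ g_{-\eta}$. Denote their negative gradients by $S_\eta$ and $S^*_\eta$. These maps are mutually inverse. They are definable jointly in $\eta$ and the argument.

*Existence of limits.* If $x\pm h\in K_\alpha$, then for every $\nu$-normal barrier, (1.4) and (1.6) give
$$\|h\|_x\le\tfrac12\big(\|x+h\|_x+\|x-h\|_x\big)\le\nu .$$
Hence the derivatives of $F_\eta$ of orders one, two and three are locally bounded, uniformly in $\eta$. By (1.5), the Hessians at each point are positive definite uniformly in $\eta$. The same holds on the dual side.

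Fix $\theta\in\mathbb R^n$. By O1, the maps $S_{\xi\theta}$ and $S^*_{\xi\theta}$ converge pointwise as $\xi\to\infty$. Denote the limits by $S$ and $S^*$. By the Arzelà–Ascoli theorem, the convergence is locally uniform together with first derivatives. Thus $S=-\nabla\bar F$, where $\bar F\in C^2$ has a positive definite Hessian.

Passing to the limit in (1.6), we get $\langle S(x),h\rangle>0$ for all nonzero $h\in K_\alpha$. So $S(x)\in\operatorname{int}K^*_\alpha$. Similarly, $S^*(s)\in\operatorname{int}K_\alpha$. By local uniform convergence, $S$ and $S^*$ are mutually inverse.

*The limits are weakly elementary.* If $\nabla F$ is elementary, then $S_{\xi\theta}(x)$ is elementary in $(\xi,x)$. If $F$ is elementary, then so is
$$\xi\,[F_{\xi\theta}(x)-F_{\xi\theta}(x+e_i/\xi)],$$
which differs from the $i$th coordinate of $S_{\xi\theta}(x)$ by $O(1/\xi)$. In both cases $S$ is weakly elementary by Lemma 2. The same argument applies to $S^*$.

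*Choice of $\theta$.* Let $\Gamma_i=\partial g_\eta/\partial\eta_i$ at $\eta=0$. From the identity $S_{\eta+\eta'}(x)=g_{\eta'}S_\eta(g_{\eta'}x)$ we get
$$\frac{\partial S_\eta(x)}{\partial\eta_i}=\Gamma_iS_\eta(x)+DS_\eta(x)\Gamma_ix.\tag{4.2}$$
Fix $x$, and let $f(\eta)$ be a coordinate of $S_\eta(x)$. This function is bounded and definable. By O1, its total variation on every line parallel to $e_i$ is at most some constant $C$. Therefore
$$\int_{[0,1]^n}\Big|\frac{\partial f}{\partial\eta_i}(\xi\theta)\Big|\,d\theta\le\frac C\xi .$$
By (4.2), the integrand has a limit for each $\theta$ as $\xi\to\infty$. By Fatou's lemma, this limit is zero for almost all $\theta\in[0,1]^n$. Hence we can choose $\theta$ such that
$$\Gamma_iS(x)+DS(x)\Gamma_ix=0$$
for all $i$ and all $x$ in a countable dense set. By continuity, this holds for all $x$. Consequently, $g_\eta S(g_\eta x)=S(x)$ for all $\eta$.

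*Form of the limit.* The difference $\bar F(g_\eta x)-\bar F(x)$ does not depend on $x$. It is continuous and additive in $\eta$, so it equals $-\langle a,\eta\rangle$ for some $a\in\mathbb R^n$. This gives (4.1) with $\varphi(\zeta)=\bar F(e,\zeta)$, and Item 1 follows.

Finally, let $x=(e,0)$. By (1.4), $\sum a_i=\langle S(x),x\rangle=\nu$. For $h=(e_i,0)\in K_\alpha$ we have $x-h\notin\operatorname{int}K_\alpha$. Hence $\langle S_\eta(x),h\rangle\ge1$ by (1.5) and (1.6). In the limit, $a_i\ge1$. □

## 5 A functional equation

Let $\mathcal O$ be the ring of germs of holomorphic functions at a point of $\mathbb C$, and let $\mathcal M$ be its field of fractions. For $Z\subset\mathcal M$, denote by $[Z]$ the set of elements of $\mathcal M$ that are algebraic over $\mathbb C(Z)$. In this section, a *field* is a set $M=[Z]\ne\mathbb C$ of finite transcendence degree $\operatorname{td}M$ over $\mathbb C$.

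With a field $M$ we associate the $\mathbb Q$-vector space
$$V(M)=\{L\in\mathcal O:\ L\in M,\ e^L\in M\}\,/\,\mathbb C .$$
We use the same symbol for a germ and for its class modulo constants.

The theorem of Ax [1] states that if $L_1,\dots,L_d\in\mathcal O$, $d\ge1$, are $\mathbb Q$-linearly independent modulo $\mathbb C$, then $\mathbb C(L_1,\dots,L_d,e^{L_1},\dots,e^{L_d})$ has transcendence degree at least $d+1$. Thus, for every field,
$$\operatorname{td}M-\dim V(M)\ge1.\tag{5.1}$$
We call $M$ *tight* if equality holds. Every field with $\operatorname{td}M=1$ is tight. The use of this difference follows the predimension method of Hrushovski and Zilber (see [20]).

A *simple extension* of $M$ is a field $M'=[M,L,e^L]$, where $L\in\mathcal O$ and exactly one of $L,e^L$ belongs to $M$. A *tower* over $M$ is a finite chain of simple extensions starting from $M$. A germ is *elementary over $M$* if it lies in a tower over $M$. This relation is transitive and is preserved when $M$ is enlarged. Any finite set of germs elementary over $M$ lies in a single tower.

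**Lemma 5** *Let $f(\tau)$ be weakly elementary on an interval. Then on some subinterval $f$ is analytic, and all its germs are elementary over $[\tau]$.*

**Proof:**
By Lemma 3, we may assume that $f$ is elementary. We use induction on its formula, shrinking the interval by O1 and O2 at each step. The functions (1.1) are expressed through complex exponentials and logarithms.

For a semialgebraic function, the domain splits into finitely many semialgebraic sets, on each of which the value satisfies a polynomial equation with nonvanishing leading coefficient. On a subinterval, the arguments stay in one of these sets. There the value is algebraic over the arguments. □

**Lemma 6** *Let $M$ and $H$ be tight fields.*

1. *A simple extension $M'=[M,L,e^L]$ is tight, and $V(M')=V(M)\oplus\mathbb QL$. For every $\tilde L\in V(M')$, at least one of $\tilde L,e^{\tilde L}$ lies in $M$.*
2. *If $M\cap H\ne\mathbb C$, then $M\cap H$ is tight.*
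3. *If $M\subsetneq H$ and $H$ lies in a tower over $M$, then there is $L\in V(H)\setminus V(M)$ such that one of $L,e^L$ lies in $M$.*

**Proof:**
1. The transcendence degree grows by one, and $L\in V(M')\setminus V(M)$. The first two claims follow from (5.1). For the last one, write $\tilde L=cL+L_0$ with $c\in\mathbb Q$ and $L_0\in V(M)$.

2. We have $\operatorname{td}(M\cap H)+\operatorname{td}[M,H]\le\operatorname{td}M+\operatorname{td}H$. Moreover, $V(M\cap H)=V(M)\cap V(H)$ and $V([M,H])\supseteq V(M)+V(H)$. Hence the left-hand sides of (5.1) for $M\cap H$ and $[M,H]$ have sum at most two. So both equal one.

3. Let $M=M_0\subset M_1\subset\dots$ be the tower. Take the least $i$ with $H\cap M_i\ne M$. By Items 1 and 2, the field $H\cap M_i$ is tight. Its transcendence degree exceeds that of $M$, so there is $L\in V(H\cap M_i)\setminus V(M)$. By Item 1, one of $L,e^L$ lies in $H\cap M_{i-1}=M$. □

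The next lemma is a form of Ritt's theorem on elementary functions with elementary inverses [15]; see also [14]. We prove it in the form that we need.

**Lemma 7** *Let $P$ and $P^*$ be fields of transcendence degree one, each lying in a tower over the other. Then there are algebraically independent fields $P=P_0,P_1,\dots,P_k=P^*$ of transcendence degree one, $k\ge0$, and germs $L_1,\dots,L_k\in\mathcal O$ such that*
$$\{[L_l],[e^{L_l}]\}=\{P_{l-1},P_l\},\qquad l=1,\dots,k.\tag{5.2}$$

**Proof:**
Fix a tower $P=M_0\subset\dots\subset M_b$ containing $P^*$. We prove by induction on $b$ that the chain can be found in $M_b$. The case $b=0$ is trivial, and for $b\ge1$ we may assume $P^*\not\subset M_{b-1}$.

Let $M^*$ be the top of a tower over $P^*$ containing $P$. The field $M_b\cap M^*$ is tight, and it strictly contains $P^*$. By Item 3 of Lemma 6, there is a nonconstant $L\in V(M_b)$ such that one of $L,e^L$ generates $P^*$. By Item 1, one of $L,e^L$ lies in $M_{b-1}$. It must be the other one, and we denote by $P'\subseteq M_{b-1}$ the field that it generates.

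Now $P^*$, and hence $P$, lies in a tower over $P'$. By induction, there is a chain from $P$ to $P'$ in $M_{b-1}$. We append $P^*$, which is algebraically independent of $M_{b-1}$. □

We can now treat the equation that will arise from (4.1). The first step of the proof is in the spirit of Rosenlicht [16].

**Theorem 3** *Let $A_1,\dots,A_r$ be distinct positive numbers, and let $\beta\in\mathbb R^r\setminus\mathbb Q^r$ satisfy $\sum\beta_j=1$. Let nonconstant germs $t,t^*,u,\ell_1,\dots,\ell_r\in\mathcal O$ satisfy*
$$t+t^*=\sum_{j=1}^r\beta_j\ell_j,\qquad e^{\ell_j}=\pm(1+A_ju).\tag{5.3}$$
*Assume that $u$ and $t^*$ are elementary over $[t]$, and that $t$ is elementary over $[t^*]$. Then $\beta=\lambda+\lambda^*$, where each of $\lambda,\lambda^*$ is a real multiple of a rational vector, and $t-\sum\lambda_j\ell_j$ is constant.*

**Proof:**
For $q\in\mathbb C^r$, denote
$$\ell(q)=\sum_jq_j\ell_j,\qquad R_q(u)=\frac{d\ell(q)}{du}=\sum_j\frac{q_jA_j}{1+A_ju}.$$
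The poles are distinct, so $R_q\ne0$ for $q\ne0$. In particular,
$$[e^{\ell(q)}]=[u],\qquad q\in\mathbb Q^r\setminus\{0\}.\tag{5.4}$$

Let $\gamma_1,\dots,\gamma_d$ be a basis of the $\mathbb Q$-span of the numbers $\beta_j$. This span contains $1$ and an irrational number, so $d\ge2$. We have $\beta=\sum\gamma_hq_h$ with linearly independent $q_1,\dots,q_d\in\mathbb Q^r$. Put $\Lambda_h=\ell(q_h)$.

Apply Lemma 7 to $[t]$ and $[t^*]$, and let $M=[P_0,\dots,P_k]$. By Item 1 of Lemma 6, $M$ is tight, and $L_1,\dots,L_k$ is a basis of $V(M)$. Equation (5.3) gives
$$\sum_{h=1}^d\gamma_h\Lambda_h=t+t^*\in M.\tag{5.5}$$

**1.** *We have $u\in M$.* Assume the contrary. The field $H=[M,u,\Lambda_1,\dots,\Lambda_d]$ lies in a tower over $M$. By (5.5), $\operatorname{td}H\le\operatorname{td}M+d$. By (5.4), the germs $\Lambda_h\in V(H)$ are linearly independent modulo $V(M)$. Hence (5.1) shows that $H$ is tight, and
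$$\operatorname{td}H=\operatorname{td}M+d,\qquad V(H)=V(M)\oplus\mathbb Q\Lambda_1\oplus\dots\oplus\mathbb Q\Lambda_d.$$
By Item 3 of Lemma 6, there is a nonzero $c\in\mathbb Q^d$ such that $\sum c_h\Lambda_h$ or its exponential lies in $M$. The second possibility is excluded by (5.4).

Since $\gamma_1/\gamma_2$ is irrational, $c$ is not proportional to $(\gamma_1,\dots,\gamma_d)$. Together with (5.5), we get two independent linear relations among the $\Lambda_h$ over $M$. Then $\operatorname{td}H\le\operatorname{td}M+d-1$, a contradiction.

**2.** *All $\Lambda_h$ lie in $V(M)$.* By Step 1, their exponentials lie in $M$. Suppose that a maximal subfamily linearly independent modulo $V(M)$ is nonempty, say $\Lambda_1,\dots,\Lambda_b$. By (5.1) and the tightness of $M$, these germs are algebraically independent over $M$.

Express the remaining $\Lambda_h$ through them, with rational coefficients modulo $V(M)$, and substitute in (5.5). The coefficient of $\Lambda_1$ is $\gamma_1$ plus a rational combination of $\gamma_{b+1},\dots,\gamma_d$. It is nonzero, which contradicts algebraic independence. Thus
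$$e^{\Lambda_h}=\mathrm{const}\cdot\prod_{l=1}^ke^{c_{hl}L_l},\qquad c_{hl}\in\mathbb Q.\tag{5.6}$$

**3.** *The germ $u$ lies in one of the fields $P_i$.* Choose a nonconstant element in each $P_i$. These elements form a transcendence basis of $M$. Let $\partial_0,\dots,\partial_k$ be the corresponding partial derivations of $M$. The derivation $\partial_i$ annihilates $P_{i'}$ for $i'\ne i$, maps $P_i$ into itself, and has kernel $\mathbb C$ on $P_i$.

Take $i$ with $\partial_iu\ne0$. Each factor in (5.6) lies in one of the fields $P_0,\dots,P_k$. Also, a power of $e^{\Lambda_h}$ is, up to sign, a product of integer powers of the germs $1+A_ju$. Taking logarithmic derivatives, we obtain
$$R_{q_h}(u)\,\partial_iu=\frac{\partial_i(e^{\Lambda_h})}{e^{\Lambda_h}}\in P_i .$$
Hence $R_{q_1}(u)/R_{q_2}(u)\in P_i$. This is a nonconstant rational function of $u$, so $u\in P_i$.

**4.** *Separation of variables.* Now $e^{\Lambda_h}\in P_i$ for all $h$. For $i'\ne i$, apply $\partial_{i'}$ to (5.6). We see that the product of the factors with $e^{L_l}\in P_{i'}$ is constant. Since the $L_l$ are linearly independent modulo $\mathbb C$, it follows that $c_{hl}=0$ unless $e^{L_l}\in P_i$.

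By (5.2), this leaves only $l=i$ and $l=i+1$. Since $d\ge2$, both indices occur and $d=2$. Therefore
$$0<i<k,\qquad L_i\in P_{i-1},\qquad L_{i+1}\in P_{i+1}.$$
Moreover, $L_i=\ell(q)$ and $L_{i+1}=\ell(q^*)$ modulo constants, where $q,q^*$ is a basis of $\mathbb Qq_1+\mathbb Qq_2$. Write $\beta=\mu q+\mu^*q^*$ with real $\mu,\mu^*$. By (5.3), the sum
$$(t-\mu L_i)+(t^*-\mu^*L_{i+1})$$
is constant. Its two terms lie in the algebraically independent fields $[P_0,\dots,P_{i-1}]$ and $[P_{i+1},\dots,P_k]$. So both are constant, and we can take $\lambda=\mu q$, $\lambda^*=\mu^*q^*$. □

## 6 Lower bound for the parameter

Equation (5.3) does have elementary solutions for irrational weights. For $r=2$, one of them is $t=\beta_1\ell_1$, $t^*=\beta_2\ell_2$. Since our formulas allow case distinctions, different solutions could be used on different intervals. We show that the obstruction arises at a critical point of the function $\zeta\varphi'(\zeta)$.

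**Theorem 4** *Let $F$ be a $\nu$-normal barrier for $K_\alpha$ such that both $F$ and $F^*$ are explicit. Then $\nu\ge N(\alpha)$.*

**Proof:**
Take $\bar F$ and $S$ from Lemma 4. Let $A_1,\dots,A_r$ be the distinct values of the ratios $a_i/\alpha_i$, and put $I_j=\{i:\ a_i=A_j\alpha_i\}$. Since all $a_i\ge1$, we have $A_j\ge1/\underline\alpha_j$. Hence
$$\nu=\sum_j\beta_jA_j\ \ge\ \sum_j\beta_j/\underline\alpha_j .$$
It remains to prove that this partition is rational. Assume that $\beta\notin\mathbb Q^r$.

Define $p(\zeta)=\zeta\varphi'(\zeta)$, so that $p\in C^1(-1,1)$. By (4.1), the point $(v,w)=S(e,\zeta)$ is given by
$$v_i=\alpha_i(A_j+p(\zeta)),\quad i\in I_j,\qquad w=-\varphi'(\zeta).$$
It lies in $\operatorname{int}K_\alpha^*$. Thus $A_j+p>0$ everywhere, and we can define
$$\chi(\zeta)=-\frac{w}{\omega_*(v)}=\frac{\varphi'(\zeta)}{\prod_j(A_j+p(\zeta))^{\beta_j}}\in(-1,1).\tag{6.1}$$

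The orbits of the group $\{g_\eta\}$ in the two open cones are the level sets of $z/\omega(y)$ and $-w/\omega_*(v)$. Since $S(g_\eta x)=g_{-\eta}S(x)$, the map $S$ induces a bijection between the orbits, and this bijection is $\chi$. The value $\chi^{-1}(\zeta^*)$ equals $z/\omega(y)$ at the point $(y,z)=S^{-1}(\alpha,-\zeta^*)$. Hence $\chi$ is a homeomorphism of $(-1,1)$, and the functions $p$, $\chi$, $\chi^{-1}$ are weakly elementary. In particular, $\varphi'$ has exactly one zero $\zeta_0$.

By O1, finitely many points, including $0$ and $\zeta_0$, divide $(-1,1)$ into open *pieces* on which $\varphi'$ is analytic. Consider a piece $J$ on which $p$ is not constant. On $J$, put
$$t=-\ln|\zeta|,\qquad t^*=-\ln|\chi(\zeta)|,\qquad u=1/p,\qquad\ell_j=\ln|1+A_ju| .$$
These functions are analytic and nonconstant. By (6.1), they satisfy (5.3).

Apply Lemma 5 successively to $u$ and $t^*$ as functions of $t$, and to $t$ as a function of $t^*$, each time shrinking the interval. We find a point of $J$ at which all assumptions of Theorem 3 hold. We obtain a decomposition $\beta=\lambda+\lambda^*$, depending on $J$, such that $t-\sum\lambda_j\ell_j$ is constant near this point. Differentiating in $\zeta$ gives
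$$\varphi'(\zeta)=p'(\zeta)\sum_{j=1}^r\frac{\lambda_jA_j}{A_j+p(\zeta)}.\tag{6.2}$$
By analyticity, (6.2) holds on $J$. By continuity, it holds on the closure of $J$ in $(-1,1)$.

*Case 1: $\zeta_0\ne0$.* Let $U$ be the open interval between $0$ and $\zeta_0$. The function $p$ vanishes at both endpoints. So the set $Z=\{\zeta\in U:\ p'(\zeta)=0\}$ is nonempty, and it is closed in $U$.

Since $\varphi'\ne0$ on $U$, no identity of the form (6.2) can hold at a point of $Z$. Therefore $p$ is constant on every piece whose closure contains such a point. Thus $Z$ is also open, and $Z=U$. Then $p\equiv0$ on $U$, which contradicts $\varphi'\ne0$.

*Case 2: $\zeta_0=0$.* Let $J$ be the piece with left endpoint $0$. We have $p>0$ on $J$ and $p(0)=0$, so $p$ is not constant on $J$ and (6.2) applies. Note that $p'=\varphi'+\zeta\varphi''$. Dividing (6.2) by $\zeta$ and letting $\zeta\downarrow0$, we get
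$$\varphi''(0)=2\varphi''(0)\sum_j\lambda_j .$$
Since $\varphi''(0)>0$, it follows that $\sum\lambda_j=\sum\lambda^*_j=\frac12$. If a multiple of a rational vector has a nonzero rational sum of coordinates, then it is rational. Hence $\beta=\lambda+\lambda^*\in\mathbb Q^r$, a contradiction. □

Theorems 1, 2 and 4 prove (1.2) and (1.3). In the situation of (1.3), the infimum is attained by the barrier (2.2).

For rational weights, $N(\alpha)=n$. However, the degree of the algebraic equation in the proof of Theorem 2 then depends on the denominators. The next statement shows that this dependence cannot be avoided by any fixed formula.

**Corollary 1** *Let $\Phi(x,c)$ and $\Phi_*(s,c)$ be elementary functions, where $c$ is a vector of real parameters. Let $\mathcal A$ be the set of weights $\alpha$ such that, for some $c$ and some $\nu<1/\alpha_{\min}$, the function $\Phi(\cdot,c)$ is a $\nu$-normal barrier for $K_\alpha$ with conjugate $\Phi_*(\cdot,c)$. Then $\mathcal A$ is covered by finitely many hyperplanes*
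$$\Big\{\alpha:\ \sum_{i\in I}\alpha_i=b\Big\},\qquad \emptyset\ne I\subsetneq\{1,\dots,n\},\quad b\in\mathbb Q.$$
*In particular, for $n=2$ the set $\mathcal A$ is finite.*

**Proof:**
The conditions describing $\mathcal A$ are first-order, so $\mathcal A$ is definable. By Theorem 4, each $\alpha\in\mathcal A$ has a rational partition with at least two blocks. Hence $\mathcal A$ is covered by countably many hyperplanes of the stated form.

By O2, $\mathcal A$ is a finite union of connected analytic manifolds. By Baire's theorem, each of them has a nonempty relatively open subset inside one hyperplane. By analyticity, the whole manifold lies in that hyperplane. □

Thus, in dimension three, a fixed pair of formulas can improve on (2.2) for only finitely many exponents, even if its constants are chosen separately for each exponent.

## 7 Discussion

Let us compare the two settings for a product of $L$ copies of $K_\alpha$, with one barrier for each factor. With the barrier of [17] on both sides, the asymmetric path-following method of [12] has the bound
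$$O\big(\sqrt{nL}\,\ln\tfrac1\epsilon\big)$$
on the number of iterations. With the barrier (2.2), the methods for conjugate barriers [10, 13], including primal-dual potential reduction, need only closed-form barrier evaluations. Their bound is
$$O\big(\sqrt{L/\alpha_{\min}}\,\ln\tfrac1\epsilon\big).$$
For the exponents $\frac12$ and $\frac13$ tested in [12], the parameter of (2.2) is $2$ and $3$, instead of $4$.

On the other hand, let $\alpha$ be uniformly distributed in the simplex. Then (1.3) holds with probability one, and
$$\Pr\{\nu_{\rm cf}(\alpha)\le n^2/c\}=\Pr\{\alpha_{\min}\ge c/n^2\}=(1-c/n)^{n-1},\qquad0<c\le n .$$
So for typical weights an explicit conjugate pair needs a parameter of order $n^2$, while an explicit asymmetric pair needs at most $n+1$ on each side.

Intermediate values also occur. For $\alpha=(\varepsilon,\frac12-\varepsilon,\frac12)$ with irrational $\varepsilon\in(0,\frac14)$, we have $N(\alpha)=1+\frac1{2\varepsilon}$.

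For the cones $K_{\alpha,m}$ with $m\ge2$, our lower bound remains valid for barriers that are invariant under the map $z\mapsto(z_1,-z_2,\dots,-z_m)$. This includes all rotation-invariant barriers. Indeed, the restriction of such a barrier to the fixed subspace is a normal barrier for $K_\alpha$. By convexity and invariance, its conjugate is the restriction of $F^*$, so Theorem 4 applies. We have not proved the bound for $m\ge2$ without this symmetry.

Finally, Theorem 4 concerns exact formulas and the barrier parameter. It is not a lower bound on the number of iterations, and it does not exclude fast numerical evaluation of a conjugate barrier, as in [8, 11].

## References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, **93**, 252–268 (1971).

[2] R. Chares. *Cones and interior-point algorithms for structured convex optimization involving powers and exponentials*. PhD thesis, Université catholique de Louvain, 2009.

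[3] L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *Journal of the London Mathematical Society*, **56**, 417–434 (1997).

[4] L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential series. *Annals of Pure and Applied Logic*, **111**, 61–113 (2001).

[5] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, **85**, 19–56 (1994).

[6] R. Hildebrand. Analytic formulas for complete hyperbolic affine spheres. arXiv:1305.4814 (2013).

[7] R. Hildebrand. Projectively self-concordant barriers. *Mathematics of Operations Research*, **47** (2022).

[8] L. Kapelevich, E. D. Andersen, J. P. Vielma. Computing conjugate barrier information for nonsymmetric cones. *Journal of Optimization Theory and Applications*, doi:10.1007/s10957-022-02076-1 (2022).

[9] A. S. Lewis, H. S. Sendov. Self-concordant barriers for hyperbolic means. *Mathematical Programming*, **91**, 1–10 (2001).

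[10] Yu. Nesterov. Long-step strategies in interior-point primal-dual methods. *Mathematical Programming*, **76**, 47–94 (1996).

[11] Yu. Nesterov. Towards nonsymmetric conic optimization. CORE Discussion Paper 2006/28 (2006).

[12] Yu. Nesterov. Primal-dual interior-point methods with asymmetric barriers. CORE Discussion Paper 2008/57 (2008).

[13] Yu. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[14] R. H. Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics*, **101**, 743–759 (1979).

[15] J. F. Ritt. Elementary functions and their inverses. *Transactions of the American Mathematical Society*, **27**, 68–90 (1925).

[16] M. Rosenlicht. On the explicit solvability of certain transcendental equations. *Publications Mathématiques de l'IHÉS*, **36**, 15–22 (1969).

[17] S. Roy, L. Xiao. On self-concordant barriers for generalized power cones. Microsoft Research Technical Report MSR-TR-2018-3 (2018); *Optimization Letters*, **16** (2022).

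[18] J. E. Wilkins. A note on skewness and kurtosis. *Annals of Mathematical Statistics*, **15**, 333–335 (1944).

[19] R.-J. Zhang, W. Fu, Y.-H. Dai. The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404 (2026).

[20] B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic*, **132**, 67–95 (2005).
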